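# Indexing Finite MDPs for Approximate Structural Similarity Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Dong and Shao [2019] defined recursive distances between the states, and between the actions, of finite Markov decision processes (MDPs), and left similarity search under these distances open. We give a randomized index for them, with all goal states regarded as identical.

Fix any $\rho>0$. Let $\varepsilon$ be an additive tolerance and $T$ the corresponding effective horizon. For $N$ MDPs of size at most $s$, the index is built in time $N^{1+\rho}(sT)^{O(1)}$ and answers a query of size at most $s$ in time $N^{\rho}(sT)^{O(1)}$. The answer is a nearest neighbor up to the tolerance $\varepsilon$ and a factor $O(T\log(sT)\log\log(sT))$. The factor is independent of $N$ and nearly linear in the horizon, whereas composing known methods along the recursion gives a factor exponential in the horizon. No assumption is made on branching, action names or dimension.

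With polynomial preprocessing and one more factor of $T$, the same space and query bounds hold for the states of an arbitrary $N$-state MDP, provided that the query is small.

## 1 Introduction

An agent that has solved many Markov decision processes (MDPs) can reuse a solution only if it can find the right one. Two searches arise:

- In transfer, a new task must be matched with a similar task in a library [Carroll and Seppi, 2005].
- In abstraction, each state or action must be matched with a similar one in the same MDP.

[Wang *et al.*, 2019] proposed a distance suited to both. It compares two actions by their rewards and by the earth mover's distance (EMD) between their outcomes. It compares two states by the Hausdorff distance between their sets of actions. It ignores action names, and for suitable parameters it bounds differences of optimal values. Their algorithm fills a table of all pairs, and they close by asking for efficient similarity search.

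The obstacle is the depth of the recursion. Search methods for a single layer of EMD or Hausdorff distance lose an approximation factor, and stacking them multiplies the factors. Even a factor of two per layer becomes $2^T$ over a horizon $T$.

We show that the losses can be made to add. After each round of the recursion, we replace the current distance by a smaller one, given by $\ell_\infty$ coordinates. The replacement never moves a query away from its neighbor, so the next round inherits no multiplicative distortion. It does lose information. We prove that the loss can be large only if the query and its neighbor share a feature that is rare in the library. In that case, the feature narrows the search to a much smaller library.

Our contributions are as follows. Throughout, goal states are regarded as identical, $\rho>0$ is any fixed constant, the algorithms are randomized, and answers carry an additive error $\varepsilon$. The notation $\tilde O$ hides logarithms of $sT$.

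1. We index $N$ tasks of size at most $s$ in time and space $N^{1+\rho}(sT)^{O(1)}$. A state or action query of size at most $s$ is answered within a factor $\tilde O(T)$ in time $N^{\rho}(sT)^{O(1)}$ (Sec. 4).
2. In one $N$-state MDP whose $T$-step neighborhoods have size at most $s$, we find an $\tilde O(T)$-approximate nearest partner of every state and action in total time $N^{1+\rho}(sT)^{O(1)}$. This result is for the parameter value $C_{\mathrm S}=1$, and it covers grid worlds (Sec. 5.1).
3. We index the states of an arbitrary $N$-state MDP in space $N^{1+\rho}(sT)^{O(1)}$, after polynomial preprocessing. Queries of size at most $s$ are answered within a factor $\tilde O(T^2)$ in time $N^{\rho}(sT)^{O(1)}$ (Sec. 5.2).

The results are asymptotic, and the exponent of $sT$ grows like $1/\rho$. Since distances are at most 1, the first guarantee is informative when the best match lies within roughly $1/T$.

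## 2 Related Work

### 2.1 Similarity and Transfer in MDPs

The bisimulation metric of [Ferns *et al.*, 2004] compares equally named actions. The lax metric of [Taylor *et al.*, 2008] matches actions freely, and is essentially the case $C_{\mathrm S}=1$ of [Wang *et al.*, 2019]. Such metrics were applied to transfer by [Castro and Precup, 2010] and [Song *et al.*, 2016].

Algorithmic work has concentrated on evaluating the metrics [Castro, 2020; Calo *et al.*, 2024]. Recently, [Suilen and Pérez, 2026] showed that the bisimulation metric can be computed exactly in polynomial time. Used for search, these methods still examine every stored task. We know of no published index for these distances with a worst-case sublinear query time and a factor polynomial in $T$ and $\log s$.

### 2.2 MDP Abstraction

Finding the closest model of a given size is NP-hard already for Markov chains [Bacci *et al.*, 2018]. [Kiefer and Tang, 2021] compute approximate quotients with a guarantee on the error but not on the size. Sec. 5.2 needs both guarantees. We obtain them by allowing a polynomially larger model and using the filtering method of [Lin and Vitter, 1992].

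### 2.3 Similarity Search

SimRank [Jeh and Widom, 2002], which inspired the structural distance, can be indexed by short random fingerprints [Fogaras and Rácz, 2005]. Sec. 3 explains why this does not carry over.

Our basic tools are locality-sensitive hashing for $\ell_1$ [Indyk and Motwani, 1998] and the $\ell_\infty$ partition of [Indyk, 2001]. Hausdorff search was studied by [Farach-Colton and Indyk, 1999]. Indexes for product metrics were developed by [Indyk, 2002] and [Andoni *et al.*, 2009], with factors that multiply under nesting.

The closest work technically is [Jayaram *et al.*, 2024], which achieves a factor $\tilde O(\log s)$ for one layer of EMD between $s$-point sets. We borrow from it the idea of treating crowded and uncrowded points differently, with a tree embedding built on a sample. Our addition is a way to pass through arbitrarily many EMD and Hausdorff layers at additive cost.

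## 3 Tasks and Their Distances

We use the bipartite MDP graph of [Wang *et al.*, 2019]. A state $x$ has a set $N_x$ of action nodes, and is *absorbing* if $N_x=\emptyset$. An action $\alpha$ has a mean reward $r_\alpha\in[0,1]$ and a distribution $p_\alpha$ over states. The *size* of an MDP is its number of nodes plus its number of transition edges. We assume that every MDP has an action, adding an isolated loop if necessary.

A *task* is an MDP with a distinguished node, its *root*. In a search problem, either all roots are states or all roots are actions. Different tasks, including the query, are disjoint, and distances are taken in their union. For a pseudometric $D$, we write $D(x,Y)$ for the least distance from $x$ to a node of $Y$ of the same type.

Fix $C_{\mathrm S}\in(0,1]$ and $C_{\mathrm A}\in(0,1)$, and put
$$b=1-C_{\mathrm S},\qquad w=C_{\mathrm S}(1-C_{\mathrm A}),\qquad \gamma=C_{\mathrm S}C_{\mathrm A}.$$
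Thus $b+w+\gamma=1$. The *lift* of a pseudometric $D\le1$ on states is
$$D^+(\alpha,\beta)=w\,|r_\alpha-r_\beta|+\gamma\,\mathrm{EMD}(p_\alpha,p_\beta;D),$$
$$D^+(x,y)=\begin{cases}0&\text{if }x=y\text{ or both are absorbing},\\ 1&\text{if exactly one is absorbing},\\ b+\mathrm{Haus}(N_x,N_y;D^+)&\text{otherwise.}\end{cases}$$
Here $\mathrm{EMD}(p,q;D)$ is the least expected value of $D$ under a coupling of $p$ and $q$. The Hausdorff distance $\mathrm{Haus}$ is the largest distance from a member of either set to the other set.

The lift is a pseudometric bounded by 1 on each type of node. It is monotone in $D$ and is a $\gamma$-contraction in the supremum norm. We call its fixed point $\delta$. In the notation of [Wang *et al.*, 2019], with their option $d_{u,v}\equiv0$ for goal states, $\delta=\delta^*_{\mathrm S}$ on states and $\delta=C_{\mathrm S}\delta^*_{\mathrm A}$ on actions.

Let $\delta_0=0$ and $\delta_t=\delta_{t-1}^+$. Given $\varepsilon\in(0,1)$, the *effective horizon* is
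$$T=\left\lceil\frac{\ln(4/\varepsilon)}{1-\gamma}\right\rceil .$$
Monotonicity and contraction give
$$\delta_T\le\delta\le\delta_T+\varepsilon/4. \tag{1}$$
For two tasks of size at most $s$, the distance $\delta_T$ is computable in time $(sT)^{O(1)}$. Time counts arithmetic operations and random draws.

**Lemma 1 (Propagation)** *Let $Q$ be a task, $x$ a state outside $Q$, and $\alpha\in N_x$. For $t\ge1$,*
$$\gamma\,\mathbb E_{u\sim p_\alpha}\,\delta_{t-1}(u,Q)\le\delta_t(\alpha,Q)\le\delta_t(x,Q).$$

*Proof.* A coupling with an action of $Q$ moves each $u$ by at least $\delta_{t-1}(u,Q)$. This gives the first inequality. For the second, let $y\in Q$ be nearest to $x$. If $y$ is absorbing, the right side is 1. Otherwise some $\beta\in N_y$ satisfies $\delta_t(\alpha,\beta)\le\delta_t(x,y)$. □

We use the following known embedding.

**Fact 1** [Charikar, 2002; Fakcharoenphol *et al.*, 2004] *For a pseudometric $D$ on at most $k\ge2$ points, one can compute in polynomial time a linear map $\Phi$ into $\ell_1^{k^{O(1)}}$ such that, for all distributions $p,q$,*
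$$\mathrm{EMD}(p,q;D)\le\|\Phi p-\Phi q\|_1\le O(\log k)\,\mathrm{EMD}(p,q;D).$$

Indeed, one can compute a mixture of polynomially many dominating tree metrics with expected stretch $O(\log k)$ [Charikar *et al.*, 1998; Fakcharoenphol *et al.*, 2004]. On a tree, EMD is a weighted $\ell_1$ distance between subtree masses.

Short fingerprints chosen independently of the library cannot give a logarithmic factor. To see this, take $C_{\mathrm S}=1$. Represent $v\in[0,1]^d$ by a state with $d$ terminating actions, the $j$-th paying $(2j+v_j)/(2d+1)$. The resulting distance is a multiple of the $\ell_\infty$ distance. Estimating that distance within a factor $c$ requires sketches of $\Omega(d/c^2)$ bits [Bar-Yossef *et al.*, 2004].

## 4 The Index

Fix $\rho\in(0,1)$ and put
$$a=\lceil6/\rho\rceil,\qquad m=\max\{sT,m_0\},\qquad K=m^a,$$
where $m_0\ge36$ is a sufficiently large constant depending on $\rho$. All implied constants depend on $\rho$ only. Let $B=O(\log m)$, with $B\ge1$, be the distortion in Fact 1 for $k=sK^3$.

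### 4.1 The Recursive Features

Consider a library of $n>K$ tasks. We define a sequence of *stages*. Each stage designates certain nodes as its *items* and maps them by a feature map $\phi$ into $\ell_1$ or $\ell_\infty$.

Once $\phi$ is fixed, the stage draws $K^3$ library tasks independently and uniformly. Their items form its set $L$ of *landmarks*. For an item $x$ of any task, in the library or not, put
$$\kappa(x)=\min_{z\in L}\|\phi(x)-\phi(z)\|.$$

There are $T$ rounds of three stages. Round $t$ starts from a map $\psi_{t-1}$ of states into $\ell_\infty$, where $\psi_0=0$. Write
$$D_{t-1}(x,y)=\|\psi_{t-1}(x)-\psi_{t-1}(y)\|_\infty .$$
Within the round, we abbreviate $D_{t-1}$ to $D$ and use subscripts $1,2,3$ for the stages.

**Stage 1: successor states.** The items are states, and $\phi_1=\psi_{t-1}$. Let $\hat x$ be a nearest landmark of $x$, with ties broken in a fixed order. Let $\hat p$ be the image of a distribution $p$ under $x\mapsto\hat x$.

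**Stage 2: actions.** Let $\Phi$ be the map of Fact 1 for $(L_1,D)$. The items are actions, with features in $\ell_1$:
$$\phi_2(\alpha)=\big(w\,r_\alpha,\ e(\alpha),\ \gamma\,\Phi\hat p_\alpha\big),\qquad e(\alpha)=\gamma\,\mathbb E_{u\sim p_\alpha}\kappa_1(u).$$

**Stage 3: sets of actions.** The items are states, with features in $\ell_\infty$. An absorbing state has feature $(1,0,\dots,0)$. Any other state has
$$\phi_3(x)=\Big(0,\ e(x),\ \big(D^+(\lambda,N_x)\big)_{\lambda\in L_2}\Big),\qquad e(x)=\max_{\alpha\in N_x}D^+(\alpha,L_2).$$

**The next round.** For $t<T$, set
$$\psi_t(x)=\big(D^+(x,z)\big)_{z\in L_3}.$$
The triangle inequality gives, for all states $x,y$,
$$D^+(x,y)-2D^+(x,L_3)\le D_t(x,y)\le D^+(x,y). \tag{2}$$
For the left inequality, use the coordinate of a landmark that is $D^+$-nearest to $x$. By the right inequality and induction,
$$D_{t-1}\le\delta_{t-1}\quad\text{and}\quad D_{t-1}^+\le\delta_t\qquad(1\le t\le T). \tag{3}$$

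**The last stage.** The sequence ends with Stage 3 of round $T$ if roots are states, and with Stage 2 of round $T$ if roots are actions. In this last stage, only roots are items.

Every $\ell_\infty$ feature has at most $sK^3+2\le K^4$ coordinates. All feature distances are at most $B+2$. Once the sampled tasks and their features are stored, all features of a further task can be computed in time $m^{O(1)}$.

### 4.2 Computation

A *filter* uses a rare feature to select a small part of the library. The next lemma adapts the structures of [Indyk and Motwani, 1998] and [Indyk, 2001] so that they shrink the library by a factor $K$ only.

**Lemma 2 (Filters)** *There are numbers $1\le c_1=O(1)$ and $1\le c_\infty=O(\log\log m)$ with the following property. Let $p\in\{1,\infty\}$ and $r>0$. Suppose that each of $n>K$ tasks owns at most $s$ points of $\ell_p^d$, where $d=m^{O(1)}$, and $d\le K^4$ if $p=\infty$. Call a point isolated if at most $n/K^2$ tasks own a point within distance $c_pr$ of it.*

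*In time $m^{O(1)}n\log n$, one can construct groups of tasks and a lookup procedure such that:*

1. *Each group has at most $n/K$ tasks, and the group sizes sum to at most $4msn$.*
2. *A lookup takes time $m^{O(1)}\log n$ and returns pointers to at most $4m$ groups.*
3. *For any fixed isolated point $x$ and any fixed $y$ with $\|x-y\|_p\le r$, the lookup of $y$ returns a group containing the owner of $x$ with probability at least $0.6$.*

*Proof for $p=1$.* Put $c_1=4a$. A randomly shifted grid of side $2r$ puts two points with difference $v$ in one cell with probability $\prod_j\max\{0,1-|v_j|/(2r)\}$. This lies between $1-\|v\|_1/(2r)$ and $\exp(-\|v\|_1/(2r))$.

A table sorts the points into buckets by their cells in $\lceil\log_2m\rceil$ independent grids. The owners of a bucket form a group if there are at most $n/K$ of them.

The points $x$ and $y$ share a bucket with probability at least $1/(2m)$. A point farther than $c_1r$ from $x$ shares its bucket with probability at most $K^{-2}$. By Markov's inequality, more than $n/(2K)$ such points do so with probability at most $2s/K\le1/(4m)$. The points within $c_1r$ of $x$ have at most $n/K^2\le n/(2K)$ owners.

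One table therefore succeeds with probability at least $1/(4m)$. We use $4m$ independent tables, which succeed with probability at least $1-1/\mathrm e>0.6$.

*Proof for $p=\infty$.* Put $\theta=1/(6a)$, $I=\lceil\log_{1+\theta}\log_2(4K^4)\rceil$ and $c_\infty=4I$. We build a tree whose vertices hold multisets $P$ of points. If $|P|\le n/K$, the vertex is a leaf, and the owners of $P$ form a group. Otherwise, translate the coordinatewise median of $P$ to the origin and consider two cases.

*Discarding.* Suppose that at least half of $P$ lies within $2Ir$ of the origin. These points are pairwise within $c_\infty r$, and they have more than $n/(2Ks)\ge n/K^2$ owners. None of them is isolated. Discard them and pass the rest to a single child.

*Cutting.* Otherwise, some signed coordinate $f$ exceeds $2Ir$ on more than a $1/(4d)$ fraction of $P$. Let $q_i$ be the fraction on which $f>2ir$. Then $q_0\le1/2$ and $q_I>1/(4d)$. Some $i<I$ satisfies $q_{i+1}\ge q_i^{1+\theta}$, since otherwise $q_I<2^{-(1+\theta)^I}\le1/(4d)$.

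Create the overlapping children $\{f>2ir\}$ and $\{f\le2(i+1)r\}$. A lookup of $y$ enters the first if $f(y)>(2i+1)r$, and the second otherwise. Every point of $P$ within $r$ of $y$ lies in the child entered. Hence property 3 holds with certainty.

It remains to bound the size. At a cut,
$$q_i^{1+\theta}+(1-q_{i+1})^{1+\theta}\le1.$$
So the sum of $|P|^{1+\theta}$ over any antichain of vertices is at most $(sn)^{1+\theta}$. If every vertex of the antichain holds at least $n/(4dK)$ points, their total size is at most
$$sn\,(4dKs)^\theta\le sn\,K^{6\theta}=msn.$$
A leaf created by a cut holds at least that many points. A leaf created by discarding can be replaced in the count by its parent. Thus the groups have total size at most $msn$.

The same bound holds for the internal vertices at each depth. Every child has at most a $1-1/(4d)$ fraction of its parent's points, so the depth is $O(d\log(sK))$. The time bounds follow. □

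Set
$$Z=c_1c_\infty B,\qquad C=43Z=O(\log m\log\log m),\qquad \eta=\frac{\varepsilon}{4CT}.$$
The *scales* are $\eta,2\eta,4\eta,\dots$, up to the first that exceeds $B+2$. Since $\ln(1/\varepsilon)\le T\le m$, there are at most $3m$ scales when $m_0$ is large enough.

---

**Algorithm 1** The structural index

*Build*$(\mathcal L)$

1. If $|\mathcal L|\le K$, store $\mathcal L$ as a list and stop.
2. Compute the features and draw the samples of Sec. 4.1.
3. For each stage and each scale $r$, build a filter on the features of the library's items.
4. Call *Build* on every nonempty group, with fresh randomness.

*Shortlist*$(\mathcal L,Q)$

5. If $\mathcal L$ is stored as a list, output it and stop.
6. Output the tasks sampled in the last stage.
7. For each stage, each scale and each item $y$ of $Q$, look up $\phi(y)$.
8. Call *Shortlist* on every group returned.

---

**Space and time complexity.** There are at most $3T$ stages and $3m$ scales. The groups of a library of $n$ tasks therefore have total size at most $36m^3n\le m^4n$, and a query enters at most $36m^3\le m^4$ of them.

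Starting from $N$ tasks, the recursion has depth at most $\log_KN$, and $m^{4\log_KN}=N^{4/a}$. So *Build* takes time and space $N^{1+4/a}m^{O(1)}\log N$, and *Shortlist* takes time $N^{4/a}m^{O(1)}\log N$.

### 4.3 Mathematical Properties

Fix one call of *Build* together with its samples, a task $M$ in its library, and a query $Q$. A *witness* is a pair of items $x\in M$ and $y\in Q$ of one stage, with features in $\ell_p$, such that
$$\kappa(x)>2c_p\big(\|\phi(x)-\phi(y)\|_p+\eta\big). \tag{4}$$
A witness will allow a filter to find $M$. We show here that if there is no witness, a sampled task is an adequate substitute for $M$. Both lemmas are deterministic.

**Lemma 3 (One Round)** *Suppose that there is no witness. In every round, all items $\alpha\in M$ and $\beta\in Q$ of Stage 2, and all items $x\in M$ and $y\in Q$ of Stage 3, satisfy*
$$D^+(\alpha,L_2)\le18Z\big(D^+(\alpha,\beta)+\eta\big), \tag{5}$$
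$$D^+(x,L_3)\le C\big(D^+(x,y)+\eta\big). \tag{6}$$

*Proof.* Let $u\in M$ and $v\in Q$ be states. Stage 1 has no witness, so
$$\kappa_1(u)\le2c_\infty(D(u,v)+\eta).$$
Also $|\kappa_1(u)-\kappa_1(v)|\le D(u,v)$. Consequently,
$$D(\hat u,\hat v)\le\kappa_1(u)+D(u,v)+\kappa_1(v)\le6c_\infty(D(u,v)+\eta).$$

*Actions.* Put $\Delta=D^+(\alpha,\beta)+\eta$. Averaging these three inequalities over a $D$-optimal coupling of $p_\alpha$ and $p_\beta$ gives
$$e(\alpha)\le2c_\infty\Delta,\qquad |e(\alpha)-e(\beta)|\le\gamma\,\mathrm{EMD}(p_\alpha,p_\beta;D),\qquad \gamma\,\mathrm{EMD}(\hat p_\alpha,\hat p_\beta;D)\le6c_\infty\Delta.$$
By the upper bound in Fact 1,
$$\|\phi_2(\alpha)-\phi_2(\beta)\|_1+\eta\le\Delta+6Bc_\infty\Delta\le7Bc_\infty\Delta.$$
Stage 2 has no witness, so some $\lambda\in L_2$ satisfies $\|\phi_2(\alpha)-\phi_2(\lambda)\|_1\le14Z\Delta$. Now transport $p_\alpha$ to $p_\lambda$ by way of $\hat p_\alpha$ and $\hat p_\lambda$. The lower bound in Fact 1 gives
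$$\begin{aligned}D^+(\alpha,\lambda)&\le w|r_\alpha-r_\lambda|+e(\alpha)+\gamma\,\mathrm{EMD}(\hat p_\alpha,\hat p_\lambda;D)+e(\lambda)\\&\le2e(\alpha)+\|\phi_2(\alpha)-\phi_2(\lambda)\|_1\le18Z\Delta.\end{aligned}$$
This proves (5).

*States.* Now put $\Delta=D^+(x,y)+\eta$. If exactly one of $x,y$ is absorbing, then $\Delta\ge1$ and (6) is trivial.

In the other cases, $\|\phi_3(x)-\phi_3(y)\|_\infty\le D^+(x,y)$. Indeed, the maximum and the minimum of a 1-Lipschitz function over a set are 1-Lipschitz in the Hausdorff distance. Stage 3 has no witness, so some $z\in L_3$ satisfies
$$\zeta:=\|\phi_3(x)-\phi_3(z)\|_\infty\le2c_\infty\Delta.$$
If $x$ or $z$ is absorbing, the first coordinate shows that $D^+(x,z)\le\zeta$, and we are done.

Assume therefore that $x,y,z$ are non-absorbing. Then $b\le\Delta$, since $x\ne y$. Every action of $x$ is within $D^+(x,y)$ of an action of $y$, so (5) gives $e(x)\le18Z\Delta$.

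For $\alpha\in N_x$, choose $\lambda\in L_2$ within $e(x)$ of $\alpha$. The coordinate of $\lambda$ gives $D^+(\lambda,N_z)\le e(x)+\zeta$. Hence $D^+(\alpha,N_z)\le2e(x)+\zeta$. Symmetrically, each action of $z$ is within $2e(z)+\zeta\le2e(x)+3\zeta$ of $N_x$. Thus
$$D^+(x,z)\le b+2e(x)+3\zeta\le(1+36Z+6c_\infty)\Delta\le C\Delta.\qquad\square$$

The constant $C$ is the same in every round, because Stage 1 starts afresh in $\ell_\infty$. This is what allows the errors to add.

**Lemma 4 (Additive Accumulation)** *Suppose that there is no witness, and let $x_0,y_0$ be the roots of $M,Q$. Some task sampled in the last stage has a root $z_0$ with*
$$\delta_T(y_0,z_0)\le2CT\big(\delta_T(x_0,y_0)+\eta\big).$$

*Proof.* For a node $x$ of $M$, put $g_t(x)=\delta_t(x,Q)+\eta$. We claim that, for $1\le t\le T$ and every node $z$ of the same type as $x$,
$$\delta_t(x,z)\le D_{t-1}^+(x,z)+2C(t-1)\,g_t(x). \tag{7}$$
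For $t=1$ this holds because $D_0=\delta_0$.

Assume (7) for some $t<T$. By (6) and (3), every state $u$ of $M$ satisfies $D_{t-1}^+(u,L_3)\le Cg_t(u)$ in round $t$. Together with (2) and (7), this gives
$$\delta_t(u,v)\le D_t(u,v)+2Ct\,g_t(u)$$
for every state $v$.

Let $\alpha$ be an action of $M$, and let $\lambda$ be any action. Average the last inequality over a $D_t$-optimal coupling of $p_\alpha$ and $p_\lambda$. The error term depends only on the first marginal, so Lemma 1 yields
$$\delta_{t+1}(\alpha,\lambda)\le D_t^+(\alpha,\lambda)+2Ct\,\gamma\,\mathbb E_{p_\alpha}g_t\le D_t^+(\alpha,\lambda)+2Ct\,g_{t+1}(\alpha).$$
This is (7) at $t+1$ for actions.

For a state $x$, Lemma 1 gives $g_{t+1}(\alpha)\le g_{t+1}(x)$ for all $\alpha\in N_x$. So replacing $D_t^+$ by $\delta_{t+1}$ increases the Hausdorff distance between $N_x$ and $N_z$ by at most $2Ct\,g_{t+1}(x)$. In the base cases of the lift, the two distances agree. This completes the induction.

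Finally, apply Lemma 3 to the last stage, whose items are roots. With (3), it gives a sampled root $z_0$ such that
$$D_{T-1}^+(x_0,z_0)\le C\big(\delta_T(x_0,y_0)+\eta\big).$$
By (7), $\delta_T(x_0,z_0)\le(2T-1)C(\delta_T(x_0,y_0)+\eta)$. Adding $\delta_T(y_0,x_0)$ proves the lemma. □

### 4.4 Bounding the Distance of the Answer

**Theorem 1 (Search in a Library)** *Fix $\rho\in(0,1)$. Any $N$ tasks of size at most $s$, with roots $x_1,\dots,x_N$, can be indexed in time and space $N^{1+\rho}(sT)^{O(1)}$ with the following guarantee.*

*Let $Q$ be a task of size at most $s$ with root $y$, chosen independently of the index. In time $N^\rho(sT)^{O(1)}$, the index returns a library root $z$ such that, with probability at least $0.95$,*
$$\delta_T(y,z)\le2CT\min_i\delta_T(y,x_i)+\varepsilon/2, \tag{8}$$
*and hence*
$$\delta(y,z)\le2CT\min_i\delta(y,x_i)+\varepsilon.$$
*Here $C=O(\log m\log\log m)$ and $m=\max\{sT,m_0\}$.*

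*Proof.* Fix a library task $M$ attaining the minimum in (8). Call a task *good* if its root satisfies (8). In particular, $M$ is good. Consider a call of *Shortlist* on a library of $n>K$ tasks that contains $M$.

Let $\mathcal G$ be the following event: for every stage and every item $x$ of $M$, at most $n/K^2$ tasks own an item at feature distance less than $\kappa(x)$ from $x$.

To bound its probability, condition on the earlier stages, which fixes the feature map. Order the tasks by the distance from $x$ to their nearest item. The condition for $x$ holds if one of the first $\lfloor n/K^2\rfloor+1$ tasks is sampled. It therefore fails with probability at most $(1-K^{-2})^{K^3}\le\exp(-K)$. A union bound gives
$$\Pr[\mathcal G]\ge1-3m\exp(-K)\ge0.9.$$

Condition on all samples of this call, and assume $\mathcal G$. There are two cases.

- *There is no witness.* By Lemma 4 and the choice of $\eta$, Line 6 outputs a good task.
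- *There is a witness $(x,x')$.* Fix one, and let $r$ be the least scale that is at least $\|\phi(x)-\phi(x')\|_p$. Then $r\le2(\|\phi(x)-\phi(x')\|_p+\eta)$, so $c_pr<\kappa(x)$ by (4). By $\mathcal G$, the point $\phi(x)$ is isolated at scale $r$. The random choices of the filter are independent of the samples. By Lemma 2, the query enters a group containing $M$ with probability at least $0.6$.

Thus, with probability at least $1/2$, the call either outputs a good task or recurses on a library that contains $M$ and is at least $K$ times smaller. A stored list containing $M$ outputs $M$ itself. Since recursive calls use fresh randomness, the shortlist contains a good task with probability at least $2^{-\log_KN}\ge N^{-1/a}$.

Build $\lceil3N^{1/a}\rceil$ independent copies of the index. Evaluate $\delta_T$ on all their shortlists and return the best root. The failure probability is at most $\exp(-3)<0.05$. The costs follow from Sec. 4.2, since $N^{5/a}\log N=O(N^\rho)$. The bound for $\delta$ follows from (1). □

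**Remark (Named Actions).** Theorem 1 also holds for the bisimulation metric of [Ferns *et al.*, 2004] with weights $1-\gamma$ and $\gamma$, where every state offers the same named actions. Take $C_{\mathrm S}=1$, and add 1 to $D^+(\alpha,\beta)$ when the names differ. The Hausdorff distance then equals the maximum over equally named pairs. Append half the indicator vector of the action's name to $\phi_2$. There are no absorbing states, and the proofs are otherwise unchanged.

## 5 Searching Within One MDP

### 5.1 The Most Similar Pairs

For a state $u$, let $M_u$ be a copy of the part of the MDP reachable from $u$ within $T$ steps. States first reached at step $T$ are made absorbing in the copy.

**Corollary 1 (Most Similar Pairs)** *Let $C_{\mathrm S}=1$ and fix $\rho\in(0,1)$. Suppose that an MDP has $N\ge2$ states and that every $M_u$ has size at most $s$. In time $N^{1+\rho}(sT)^{O(1)}$ one can find, with probability at least $1-1/N$, a partner $v\ne u$ for every state $u$ such that*
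$$\delta(u,v)\le O(T\log m\log\log m)\cdot\min_{v'\ne u}\delta(u,v')+\varepsilon.$$
*The same holds for actions.*

*Proof.* Since $b=0$, induction on $t$ shows that a state reached within $T-t$ steps of $u$ has $\delta_t$-distance zero from its copy in $M_u$. So $\delta_T(u,v)$ equals the $\delta_T$-distance between the roots of $M_u$ and $M_v$.

Number the states in binary. For each bit position and each bit value, index the tasks $M_v$ whose number has that value, and query with all the other tasks. Any two distinct states are separated in one of these searches.

Apply Theorem 1 with $\rho/2$, repeat each search $O(\log N)$ times independently, and keep the $\delta_T$-best answer for each state. Then (8), (1) and a union bound give the claim. For actions, use each action of $u$ as a root of $M_u$. There are at most $sN$ such tasks. □

In the grid worlds studied by [Wang *et al.*, 2019], $s=O(T^2)$ for any rewards and success probabilities. The running time is then $N^{1+\rho}T^{O(1)}$, whereas the table of all pairs has $N^2$ entries.

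### 5.2 Arbitrary MDPs

In general, a state may reach the whole MDP within $T$ steps. However, a state that is close to a small query must have a small approximate model. We show that such a model can be found before the query is known. All input numbers in this section are rational.

For a state $x$ of an MDP $M$, let $\mu(x)$ be the infimum of $\delta_T(x,y)$ over the states $y$ of all tasks of size at most $s$ that are disjoint from $M$.

**Lemma 5 (Small Models)** *In time polynomial in $s$, $T$ and the input length, one can compute a task of size $O(s^3T)$ whose root $\tilde x$ satisfies*
$$\delta_T(x,\tilde x)\le33\,T\mu(x).$$

*Proof.* Write $\mu=\mu(x)$. For a nonnegative function $f$ on the states or on the actions of $M$, let $\|f\|_j$ be its largest expected discounted value at step $j$ from $x$. Formally, with $\max\emptyset=0$,
$$\begin{aligned}\|f\|_0&=f(x)&&\text{for }f\text{ on states},\\ \|f\|_j&=\big\|u\mapsto\max\nolimits_{\alpha\in N_u}f(\alpha)\big\|_j&&\text{for }f\text{ on actions},\\ \|f\|_{j+1}&=\big\|\alpha\mapsto\gamma\,\mathbb E_{p_\alpha}f\big\|_j&&\text{for }f\text{ on states}.\end{aligned}$$
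These functionals are monotone, subadditive and positively homogeneous. Upper bounds on them can be expressed by polynomially many linear inequalities with auxiliary variables. Let $Q$ be a task disjoint from $M$, with a state $y$. Repeated use of Lemma 1 gives, for both types of node,
$$\|\delta_t(\cdot,Q)\|_{T-t}\le\delta_T(x,y)\qquad(1\le t\le T). \tag{9}$$

*Choosing centers.* For each $t$ and each type of node, we find a set $W$ of at most $2s$ nodes of $M$ with
$$\|\delta_t(\cdot,W)\|_{T-t}\le8\mu. \tag{10}$$
Solve the linear program that minimizes $\|R\|_{T-t}$ subject to
$$R(u)=\sum_v\xi_{uv}\,\delta_t(u,v),\qquad\sum_v\xi_{uv}=1,\qquad0\le\xi_{uv}\le o_v,\qquad\sum_vo_v\le s.$$
Given $Q$ of size at most $s$, replace each of its nodes by a nearest node of $M$. This gives an integral solution with $R\le2\delta_t(\cdot,Q)$. By (9), the optimum is at most $2\mu$.

By Markov's inequality, the closed ball of radius $2R(u)$ around $u$ has $o$-weight at least $1/2$. Scan the nodes in increasing order of $R$, and select a node if its ball is disjoint from the balls already selected. At most $2s$ nodes are selected, and every $u$ is within $4R(u)$ of one of them. This proves (10). Call the resulting sets $W_t^{\mathrm S}$ for states and $W_t^{\mathrm A}$ for actions.

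*Building the model.* We construct layers $\Pi_0,\dots,\Pi_T$ of new states and write $E_t(u)=\delta_t(u,\Pi_t)$. The layer $\Pi_0$ is a single absorbing state, and $E_0=0$.

For each $\lambda\in W_t^{\mathrm A}$, form a new action with the same mean reward by moving each successor to a $\delta_{t-1}$-nearest state of $\Pi_{t-1}$. Its $\delta_t$-distance from $\lambda$ is at most $h(\lambda)$, where $h(\alpha)=\gamma\,\mathbb E_{p_\alpha}E_{t-1}$. The function $h$ is 1-Lipschitz for $\delta_t$. Hence the distance $f(\alpha)$ from an action of $M$ to the nearest new action satisfies
$$f(\alpha)\le h(\alpha)+2\delta_t(\alpha,W_t^{\mathrm A}).$$

For each $z\in W_t^{\mathrm S}$, put a new state into $\Pi_t$. Its actions are copies of the nearest new actions of the members of $N_z$, without repetitions. Its $\delta_t$-distance from $z$ is at most $h'(z)$, where
$$h'(u)=\begin{cases}0&\text{if }u\text{ is absorbing},\\ b+\max_{\alpha\in N_u}f(\alpha)&\text{otherwise.}\end{cases}$$
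The function $h'$ takes values in $[0,1]$ and is 1-Lipschitz for $\delta_t$. Hence
$$E_t(u)\le h'(u)+2\delta_t(u,W_t^{\mathrm S}).$$

The function equal to $b$ on non-absorbing states and to 0 elsewhere is at most $\delta_t(\cdot,Q)$ for every disjoint task $Q$. By (9), its $\|\cdot\|_{T-t}$-value is at most $\mu$. Combining the bounds on $f$ and $E_t$ with (10), we get
$$\|E_t\|_{T-t}\le\|E_{t-1}\|_{T-t+1}+\mu+16\mu+16\mu.$$
Thus $E_T(x)\le33T\mu$, and we take $\tilde x$ to be a state of $\Pi_T$ nearest to $x$. Each layer has at most $2s$ states, each state has at most $2s$ actions, and each action has at most $2s$ successors. □

**Theorem 2 (Search in an Arbitrary MDP)** *Fix $\rho\in(0,1)$, and let $M$ be any rational MDP with $N$ states. After preprocessing in time polynomial in $s$, $T$ and the input length, an index of size $N^{1+\rho}(sT)^{O(1)}$ has the following guarantee.*

*Let $y$ be a state of a task of size at most $s$, disjoint from $M$ and chosen independently of the index. In time $N^\rho(sT)^{O(1)}$, and without access to $M$, the index returns a state $z$ of $M$ such that, with probability at least $0.95$,*
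$$\delta(y,z)\le O(T^2\log m\log\log m)\cdot\min_{x\in M}\delta(y,x)+\varepsilon.$$

*Proof.* Compute the model of Lemma 5 for every state $x$, and record $\mathrm{err}(x)=\delta_T(x,\tilde x)$. Consider the $O(T)$ thresholds $\tau=\varepsilon/4,\varepsilon/2,\varepsilon,\dots$, up to the first that is at least 1. For each threshold, apply Theorem 1 to the models with $\mathrm{err}(x)\le\tau$, if there are any. The size bound is now $O(s^3T)$, so the factor in (8) is still some $F=O(T\log m\log\log m)$.

Query all these indexes. Among their answers, return the state $z$ with the least score $\delta_T(y,\tilde z)+\mathrm{err}(z)$. The score is an upper bound on $\delta_T(y,z)$.

Let $x^*$ be a $\delta_T$-nearest state to $y$, at distance $\Delta$. Then $\mu(x^*)\le\Delta$, so
$$\mathrm{err}(x^*)\le33T\Delta\qquad\text{and}\qquad\delta_T(y,\tilde x^*)\le34T\Delta.$$
The least threshold that admits $x^*$ is at most $66T\Delta+\varepsilon/4$. With probability at least $0.95$, its index returns an answer with score at most
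$$34FT\Delta+\varepsilon/2+66T\Delta+\varepsilon/4.$$
The theorem follows from (1). □

## 6 Conclusion and Future Work

The structural distance between finite MDPs supports approximate search with space $N^{1+\rho}$ and query time $N^\rho$, up to polynomial factors in the size bound $s$ and the horizon $T$. The approximation factor is $\tilde O(T)$ for libraries of small tasks, and $\tilde O(T^2)$ for small queries to an arbitrary MDP. When $C_{\mathrm S}=1$ and $C_{\mathrm A}$ is the discount factor, Theorem 3 of [Wang *et al.*, 2019] turns these guarantees into bounds on the difference of optimal values between the query and the answer.

We do not know whether the dependence on $T$ is necessary at this space and query time. It is also open whether the preprocessing in Theorem 2 can be made nearly linear. Finally, the polynomial overhead in $s$ and $T$ would have to be reduced before the index could be used in practice.

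## References

[Andoni *et al.*, 2009] A. Andoni, P. Indyk, and R. Krauthgamer. Overcoming the $\ell_1$ non-embeddability barrier: algorithms for product metrics. In *SODA*, 2009.

[Bacci *et al.*, 2018] G. Bacci, G. Bacci, K. G. Larsen, and R. Mardare. On the metric-based approximate minimization of Markov chains. arXiv:1806.00528, 2018.

[Bar-Yossef *et al.*, 2004] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 68(4), 2004.

[Calo *et al.*, 2024] S. Calo, A. Jonsson, G. Neu, L. Schwartz, and J. Segovia-Aguas. Bisimulation metrics are optimal transport distances, and can be computed efficiently. arXiv:2406.04056, 2024.

[Carroll and Seppi, 2005] J. L. Carroll and K. Seppi. Task similarity measures for transfer in reinforcement learning task libraries. In *IJCNN*, 2005.

[Castro, 2020] P. S. Castro. Scalable methods for computing state similarity in deterministic Markov decision processes. In *AAAI*, 2020.

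[Castro and Precup, 2010] P. S. Castro and D. Precup. Using bisimulation for policy transfer in MDPs. In *AAAI*, 2010.

[Charikar, 2002] M. Charikar. Similarity estimation techniques from rounding algorithms. In *STOC*, 2002.

[Charikar *et al.*, 1998] M. Charikar, C. Chekuri, A. Goel, S. Guha, and S. Plotkin. Approximating a finite metric by a small number of tree metrics. In *FOCS*, 1998.

[Fakcharoenphol *et al.*, 2004] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *JCSS*, 69(3), 2004.

[Farach-Colton and Indyk, 1999] M. Farach-Colton and P. Indyk. Approximate nearest neighbor algorithms for Hausdorff metrics via embeddings. In *FOCS*, 1999.

[Ferns *et al.*, 2004] N. Ferns, P. Panangaden, and D. Precup. Metrics for finite Markov decision processes. In *UAI*, 2004.

[Fogaras and Rácz, 2005] D. Fogaras and B. Rácz. Scaling link-based similarity search. In *WWW*, 2005.

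[Indyk, 2001] P. Indyk. On approximate nearest neighbors under $\ell_\infty$ norm. *JCSS*, 63(4), 2001.

[Indyk, 2002] P. Indyk. Approximate nearest neighbor algorithms for Fréchet distance via product metrics. In *SoCG*, 2002.

[Indyk and Motwani, 1998] P. Indyk and R. Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. In *STOC*, 1998.

[Jayaram *et al.*, 2024] R. Jayaram, E. Waingarten, and T. Zhang. Data-dependent LSH for the earth mover's distance. In *STOC*, 2024.

[Jeh and Widom, 2002] G. Jeh and J. Widom. SimRank: a measure of structural-context similarity. In *KDD*, 2002.

[Kiefer and Tang, 2021] S. Kiefer and Q. Tang. Approximate bisimulation minimisation. In *FSTTCS*, 2021.

[Lin and Vitter, 1992] J.-H. Lin and J. S. Vitter. Approximation algorithms for geometric median problems. *Information Processing Letters*, 44(5), 1992.

[Song *et al.*, 2016] J. Song, Y. Gao, H. Wang, and B. An. Measuring the distance between finite Markov decision processes. In *AAMAS*, 2016.

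[Suilen and Pérez, 2026] M. Suilen and G. A. Pérez. The complete computational complexity of discounted robust Markov decision processes. arXiv:2612.22698, 2026.

[Taylor *et al.*, 2008] J. Taylor, D. Precup, and P. Panangaden. Bounding performance loss in approximate MDP homomorphisms. In *NIPS*, 2008.

[Wang *et al.*, 2019] H. Wang, S. Dong, and L. Shao. Measuring structural similarities in finite MDPs. In *IJCAI*, 2019.
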